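# Topology of Half-Rectified Recurrent Network Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The level sets of wide feedforward networks are known to be almost connected. The proofs rest on finding neurons that can be deleted at a small cost. Recurrent networks with long memory need not have any: deleting one unit of a delay line erases its output.

We prove that recurrent networks are nevertheless asymptotically connected. The climb needed to reach the loss of any fixed smaller network decays polynomially in the width, at a rate that does not depend on the sequence length, the memory of the network, the input dimension or the data distribution. The result covers deep stacks of gain-bounded linear recurrences and half-rectifications, and networks whose half-rectified units feed back into the recurrence with gain below one. It rests on a new model reduction theorem. For any input signal, a contractive linear system with $m$ states can be deformed, through contractive systems, into one with $m-1$ states while its output moves by $O(m^{-1/4})$. For unregularized linear networks driven by white noise, we show that the worst-case climb has order exactly $1/m$.

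We also show where the phenomenon stops. If the recurrent matrix must keep a real spectrum, or if it is selected by the input, there are valleys of constant depth at arbitrarily large widths.

## 1 Introduction

How far must the loss of a neural network rise before it can fall again? Freeman and Bruna [9] answered this for one half-rectified hidden layer, by showing that the necessary climb vanishes as the layer grows. They compress the current network, install a better one in the units that have been freed, and move from one to the other by convexity. They also found low-loss paths numerically between LSTM language models, which their theory does not cover.

The feedforward theory has since grown considerably. Exact results hold when the width exceeds the sample size [19, 24], approximate connectedness holds for dropout-stable and mean-field solutions [15, 22], and Baturin [3] gives explicit rates for Lipschitz losses. These arguments do not carry over to long sequences. An unrolled recurrent network is as deep as its input is long, its layers share their weights, and a perturbation of one unit is injected again at every step.

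Landscape results for recurrent networks mostly concern linear models. With white input and a model at least as large as the system that generated the data, there are no poor local minima [23]. Hardt, Ma and Recht [14] prove that gradient descent converges in a realizable setting, under conditions on the poles. Without realizability the problem is rational $H^2$ approximation, which can have many local minima [1], and long memory is known to slow training [16]. We know of no earlier bound on barriers that is uniform over targets and sequence lengths.

The obstacle is visible in the delay line $\hat y_t=x_{t-m}$ driven by white noise. All directions of its state space have the same variance, and deleting any coordinate sets the output to zero. All its Hankel singular values equal one, so the classical error bounds of model reduction [10] give nothing.

Our main observation is that one should look for a *narrow-band* state instead of a small one. If a combination of states oscillates at nearly a single frequency, then delaying it is nearly the same as multiplying it by a constant, and multiplication needs no memory. We prove that every contractive system with many states has such a combination, whatever its input. This gives asymptotic connectedness for deep state-space models of the kind used in [12, 20], taken with dense gain-bounded recurrent layers, and for recurrent networks that mix linear and half-rectified units, as in [4].

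Section 2 treats the linear case, where we find the exact rate, and then the half-rectified case, together with counterexamples that delimit both results. Section 3 lists what remains open. Proofs are in the appendix.

## 2 Topology of Level Sets

A *signal* is a random sequence $w=(w_t)_{t\in\mathbb Z}$ of vectors with finite norm. We treat two settings at once.

- **Finite horizon.** The input vanishes outside $0\le t<T$, and $\|w\|^2=\frac1T\,\mathbb E\sum_t|w_t|^2$. The expectation may be empirical.
- **Stationary data.** Signals are stationary functions of the data process, and $\|w\|^2=\mathbb E|w_0|^2$.

In both, scalar signals form a real Hilbert space on which the shift $(w^+)_t=w_{t+1}$ is an orthogonal operator $U$.

A *linear recurrent layer* with $m$ states is a real block matrix $M$. It defines a map $x\mapsto G_Mx$ by

$$
\begin{pmatrix}h^+\\ G_Mx\end{pmatrix}=M\begin{pmatrix}h\\ x\end{pmatrix},\qquad M=\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad h_t\in\mathbb R^m. \tag{1}
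$$

The layer is *stable* if $A$ has spectral radius below one. Then (1) has a unique solution, and $G_M$ depends continuously on $M$. The layer is *contractive* if $\|M\|<1$ in operator norm. Since $\|h^+\|=\|h\|$, a contractive layer satisfies $\|G_Mx\|\le\|x\|$.

Contractivity limits the gain of a layer but not its memory. By the bounded real lemma [25], every stable layer whose transfer function $f(z)=D+zC(I-zA)^{-1}B$ has norm below one on the unit circle becomes contractive after a positive definite change of state coordinates. Its eigenvalues may be arbitrarily close to the circle.

### 2.1 Poor local minima and the energy gap

For a loss $F$, write $\Omega_F(\lambda)=\{\theta:F(\theta)\le\lambda\}$. The *energy gap* is the infimum of all $\epsilon\ge0$ such that, for every $\lambda$, any two points of $\Omega_F(\lambda)$ are joined by a path in $\Omega_F(\lambda+\epsilon)$. A family of models is *asymptotically connected* if its energy gap tends to zero with the width.

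A state or unit is *idle* if all its incoming and outgoing weights vanish. A small network is identified with a large one by adding idle coordinates. As in [9], our bounds involve a small reference network $\theta^*$, which may be chosen freely.

### 2.2 The Linear Case

We begin with a single layer and no regularization. The parameter space consists of all stable layers with $m$ states, and $F(M)=\|G_Mx-y\|^2$.

**Theorem 2.1.** *Let $x$ be scalar white noise of unit variance, and let $y$ be any jointly stationary vector signal with $\|y\|\le1$. Let $\theta^*$ be a stable layer with $l\le m/2$ states. Any $\theta^A,\theta^B\in\Omega_F(\lambda)$ are joined by a continuous path $\gamma$ with*

$$
F(\gamma(t))\le\max\Big\{\lambda+C_1\frac lm,\ F(\theta^*)\Big\},
$$

*where $C_1$ is an absolute constant.*

The target need not be realizable, and nothing is assumed about its memory. The proof also gives a statement in approximation theory: every stable real rational function $f$ of degree $m$ lies within $O(\|f\|/\sqrt m)$, in $H^2$, of one of lower degree.

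The rate $1/m$ is optimal, and it requires complex eigenvalues.

**Proposition 2.2.** *There is an absolute constant $c_1>0$ with the following property. For every $m$ there are data as in Theorem 2.1 and networks $\theta^A,\theta^B$ with real spectrum such that $F(\theta^A)=4/5$, $F(\theta^B)=1/5$, only one state of $\theta^B$ is not idle, and:*

1. *every path from $\theta^A$ to $\theta^B$ reaches the level $F(\theta^A)+1/(6m)$;*
2. *every such path along which $A$ has real spectrum reaches the level $F(\theta^A)+c_1$.*

Part 2 also applies to real diagonal models, after a small perturbation of $\theta^A$. Ran-Milo et al. [21] separate real from complex state-space models by the dimension and weight size they require. Here both kinds of model represent both endpoints, and they differ in the barrier between them.

### 2.3 Half-Rectified Nonlinear Case

Let $\rho(s)=\max(0,s)$ act on each coordinate at each time. We consider two architectures, both built from contractive layers with $m$ states.

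The *stack* has $K$ layers, and its hidden signals have $p$ channels:

$$
\Phi(x;\theta)=G_{M_K}\,\rho\,G_{M_{K-1}}\cdots\rho\,G_{M_1}x,\qquad\theta=(M_1,\dots,M_K). \tag{2}
$$

The *feedback network* has $p$ half-rectified units inside the recurrence, with a fixed loop gain $0\le r<1$:

$$
\big(v,\ \Phi(x;\theta)\big)=G_M(u,x),\qquad u^+=r\rho(v),\qquad u_t\in\mathbb R^p,\qquad\theta=M. \tag{3}
$$

By the contraction principle, (3) has a unique solution, which is continuous in $M$. At finite horizon it is the usual recursion started from zero. Biases can be supplied by a constant input channel. We call $(m,p)$ the *size* of the network.

The input is any signal with $\|x\|\le1$, of any dimension. In both architectures $\|\Phi\|\le1$. We take

$$
F(\theta)=\mathcal L(\Phi(x;\theta)),\qquad\mathcal L\text{ convex and }\Lambda\text{-Lipschitz on the unit ball}. \tag{4}
$$

For example, fix an output scale $\Gamma$. The time-averaged cross-entropy with logits $\Gamma\Phi$ has $\Lambda=\sqrt2\,\Gamma$. The square loss $\|\Gamma\Phi-y\|^2$ has $\Lambda=2\Gamma(\Gamma+\|y\|)$. Neither constant depends on $T$.

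#### 2.3.1 Recurrent models can be disconnected

Some climbing is unavoidable, even with one layer.

**Proposition 2.3.** *Let $K=1$. For every $m$ there are an input, a loss of the form (4), and networks with $F(\theta^B)<F(\theta^A)$, where only one state of $\theta^B$ is not idle, such that every path between them reaches $F(\theta^A)+\Lambda/(4\sqrt m)$. Every such path with real spectrum reaches $F(\theta^A)+c_2\Lambda$, for an absolute constant $c_2>0$.*

It also matters that the linear part of the recurrence does not change with time. Suppose that tokens $w_t$ from a finite alphabet select the recurrent matrix:

$$
\hat y=C\,A(w_T)\cdots A(w_1)h_0\in\mathbb R^2,\qquad\|A(w)\|\le1,\quad\|C\|\le1,\quad|h_0|\le1. \tag{5}
$$

**Proposition 2.4.** *For every even $m$ there is a distribution of words over five letters, with labels $y_1,y_2\in\{\pm1\}$, for which the following holds. Let $F=\mathbb E|\hat y_1-y_1|^2+2\,\mathbb E|\hat y_2-y_2|^2$ on the model (5) with $m$ states. There are a network with $F=2$ and a one-state network with $F=1$ such that every path between them reaches $F\ge5/2$.*

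Bounded gain and large width therefore do not suffice for a bound that is uniform over the data.

#### 2.3.2 Preliminaries

Fix a contractive layer $M$ and an input $x$, and let $h$ be the state signal. Each unit vector $v\in\mathbb C^m$ gives a complex scalar signal $\psi=v^*h$. For a frequency $\omega$, set

$$
\delta(v,\omega)=\|\psi\|\;\|\psi^+-e^{i\omega}\psi\|. \tag{6}
$$

This is the variance of $\psi$ times its bandwidth around $\omega$. It replaces the compressibility factor of [9].

**Proposition 2.5.** *Let $\delta>\delta(v,\omega)$. There is a continuous path $(M_\tau)_{0\le\tau\le1}$ of real layers with $M_0=M$ and $\|M_\tau\|\le\|M\|$, such that the last state of $M_1$ is idle and*

$$
\|G_{M_\tau}x-G_Mx\|^2\le2\delta\quad\text{for all }\tau.
$$

The error does not accumulate over time, although the network may remember for arbitrarily long.

A state can have a large variance only by storing energy for a long time, and this forces its bandwidth to be small. The next proposition makes the trade-off quantitative.

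**Proposition 2.6.** *If $\|x\|\le1$, there are $v$ and $\omega$ with $\delta(v,\omega)<6/\sqrt m$.*

The two propositions together give the following.

**Theorem 2.7.** *For every contractive layer $M$ with $m$ states and every input $x$, there is a continuous path of contractive layers $M_\tau$, from $M$ to a layer whose last state is idle, along which*

$$
\|G_{M_\tau}x-G_Mx\|\le\sqrt{12}\;m^{-1/4}\,\|x\|.
$$

The bound depends neither on the spectrum of $x$ nor on the number of channels. Both features are needed below. The input of a hidden layer is produced by the network itself, and it has $p$ channels, with $p$ unrelated to $m$.

#### 2.3.3 Main result

Let $R=K$ for the stack and $R=(1-r)^{-2}$ for the feedback network.

**Theorem 2.8.** *Let $\theta^*$ be a network of size $(l,k)$, with $3l\le m$ and $3k\le p$. Any two networks $\theta^A,\theta^B\in\Omega_F(\lambda)$ of size $(m,p)$ are joined by a continuous path $\gamma$ of networks with contractive layers such that*

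$$
F(\gamma(t))\le\max\Big\{\lambda+R\Lambda\Big(\frac{4l}{m^{1/4}}+\sqrt{\frac kp}\Big),\ F(\theta^*)\Big\}. \tag{7}
$$

*The term $\sqrt{k/p}$ is omitted when there are no half-rectified units.*

The endpoints are arbitrary points of the level set. They need not be trained or dropout-stable. The horizon $T$ does not appear in (7), so the bound applies when $m$ is far smaller than $T$, and also to stationary data. The data enter only through $\Lambda$ and through the loss that a small network can achieve.

Let $e(l,k)$ be the infimum of $F$ over networks of size $(l,k)$, and let $e_\infty=\inf_{l,k}e(l,k)$.

**Corollary 2.9.** *The energy gap at size $(m,p)$ is at most*

$$
\min_{3l\le m,\ 3k\le p}\ \max\Big\{e(l,k)-e_\infty,\ R\Lambda\Big(\frac{4l}{m^{1/4}}+\sqrt{\frac kp}\Big)\Big\}.
$$

*For every data distribution, both architectures are therefore asymptotically connected as $m,p\to\infty$, at any relative speed.*

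## 3 Discussion

Overparametrization removes barriers in recurrent networks uniformly in the length of the sequence. The redundancy that it provides lies in narrow frequency bands and may be invisible at the level of single units. Propositions 2.2 and 2.4 are consistent with this picture: the uniform bound fails when the recurrence cannot oscillate, and when it varies with the input.

Our results concern the existence of paths and do not say that gradient descent finds them. Several questions remain open.

- *The exponent in Theorem 2.8.* The upper bound is $m^{-1/4}$ and the lower bound is $m^{-1/2}$. We expect the second to be correct up to logarithms, but have not proved it.
- *Gated architectures.* The LSTMs tested in [9] are not covered. Proposition 2.4 excludes a uniform bound for general matrix gates, but does not settle the case of diagonal gates combined with wide nonlinear layers.
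- *Unit loop gain.* In (3), long memory is carried by the linear states. The case $r=1$, where half-rectified units can also carry it, needs a different argument.
- *Geometry.* We have not bounded the length of our paths.

## A Proofs

### A.1 Proof of Theorem 2.1

Let $H^2$ be the Hardy space of the unit disk. Integrals over the circ:le use normalized arc length. Write $\Pi_+$ for the projection of $L^2$ onto $H^2$, and $\Pi_-=I-\Pi_+$. Let $\mathcal P_j$ be the space of polynomials of degree at most $j$. For real $P\in\mathcal P_j$ put $P^\#(z)=z^jP(1/z)$.

Consider a stable layer with $j$ states and eigenvalues $a_1,\dots,a_j$. Define

$$
q(z)=\prod_i(1-a_iz),\qquad b_q=q^\#/q,\qquad\mathcal K_q=\mathcal P_j/q .
$$

Then $b_q$ is the Blaschke product with zeros $a_i$, and each entry of the transfer function lies in $\mathcal K_q$. It is standard [7] that $\mathcal K_q=H^2\ominus zb_qH^2$. Hence

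$$
\operatorname{dist}(g,\mathcal K_q)=\|\Pi_+(\bar z\,\bar b_q\,g)\|,\qquad g\in H^2. \tag{8}
$$

These polynomials $q$ form a bounded open set $\mathcal S_j\subset\mathbb R^j$. By dominated convergence, the right side of (8) extends continuously to $\overline{\mathcal S}_j$. On the boundary, the factors with $|a_i|=1$ cancel, so $b_q$ is a Blaschke product of degree less than $j$. This elimination of the numerator is classical [1].

The new ingredient is a real function in $\mathcal K_q$ that reaches the value one while being small on average.

**Lemma A.1.** *Let $j\ge16$ and $q\in\mathcal S_j$. Let $\sigma$ be an absolutely continuous probability measure on the circle that is invariant under conjugation. There are $\xi\in\mathcal K_q$ with real coefficients and a point $|z_0|\le1$ such that*

$$
\xi(z_0)=1,\qquad\|\xi\|_{L^2(\sigma)}\le36/\sqrt j .
$$

*Proof.* Write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$.

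*(a) Non-real zeros.* Suppose that $n\ge1$ of the $a_i$ lie in the upper half-plane, and let $q_1$ be the corresponding factor of $q$. We use the Christoffel function argument [18]. Take an $L^2(\sigma)$-orthonormal basis $e_0,\dots,e_n$ of the complex space $\mathcal P_n/q_1$. Let $z_0$ maximize $S=\sum|e_i|^2$ on the circle. Since $\int S\,d\sigma=n+1$, the function $\xi_1=\sum\overline{e_i(z_0)}e_i/S(z_0)$ satisfies

$$
\xi_1(z_0)=1,\qquad|\xi_1|\le1,\qquad\|\xi_1\|_\sigma^2=1/S(z_0)\le1/n .
$$

Put $\xi_2(z)=\overline{\xi_1(\bar z)}$ and $\xi=1-(1-\xi_1)(1-\xi_2)$. Then $\xi\in\mathcal K_q$ is real, and

$$
\xi(z_0)=1,\qquad|z_0|=1,\qquad\|\xi\|_\sigma\le3/\sqrt n. \tag{9}
$$

This proves the lemma when $n\ge j/4$.

Otherwise there are $d>j/2$ real zeros $a_1\le\dots\le a_d$. Let $q_0\in\mathcal S_d$ be their factor. Put $b=b_{q_0}=\prod_ib_{a_i}$, where $b_a(z)=(z-a)/(1-az)$. Call the gap $(a_i,a_{i+1})$ *wide* if it contains a point $w_i$ with $|b(w_i)|\ge1/2$.

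*(b) At least $d/4$ wide gaps.* For a wide gap, $b_{a_i}(w_i)\ge1/2$ and $b_{a_{i+1}}(w_i)\le-1/2$. So $\eta_i=b_{a_i}-b_{a_{i+1}}\in\mathcal K_q$ has $\eta_i(w_i)\ge1$.

For non-real $z$ on the circle, $b_a(z)$ moves monotonically along a half-circle as $a$ runs through $[-1,1]$. Thus $\sum_i|\eta_i(z)|\le\pi$, and $\sum_i|\eta_i(z)|^2\le2\pi$. Some wide gap therefore has $\|\eta_i\|_\sigma^2\le8\pi/d\le16\pi/j$. Take $\xi=\eta_i/\eta_i(w_i)$.

*(c) Fewer than $d/4$ wide gaps.* A Blaschke product of degree $d$ has exactly $d-1$ critical points in the disk [8]. By Rolle's theorem, $b$ has one simple critical point in each nonempty gap, and all the others lie at its multiple zeros. Counted with multiplicity, the equation $b=1/2$ thus has at most two real solutions in each wide gap, none in the other gaps, and at most two outside $[a_1,a_d]$. Of its $d$ solutions in the disk, at least $d/4-1\ge j/16$ lie in the upper half-plane.

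We pass to the corresponding Frostman shift. With reflections taken in degree $d$, set $\hat q=q_0-q_0^\#/2=q_0(1-b/2)$. This polynomial has no zero in the closed disk, and the zeros of $\hat q^\#=q_0^\#-q_0/2$ are the solutions just counted. Applying (9) to $\hat q/\hat q(0)$ gives a real $P\in\mathcal P_d$ and a point $|z_0|=1$ with

$$
P(z_0)=\hat q(z_0),\qquad\|P/\hat q\|_\sigma\le12/\sqrt j .
$$

Since $|z_0|=1$, also $P^\#(z_0)=\hat q^\#(z_0)$. Now $q_0=\frac43(\hat q+\hat q^\#/2)$, so

$$
\xi=\tfrac43(P+P^\#/2)/q_0\in\mathcal K_q
$$

equals one at $z_0$. On the circle, $|\xi|\le2|P/q_0|\le3|P/\hat q|$. $\square$

We now prove the theorem. Since $x$ is white, $F=\|f-g\|^2+\text{const}$, where $f$ is the transfer function and $g$ is the best causal linear predictor of $y$. The function $g$ is a vector of real $H^2$ functions with $\|g\|\le1$.

**Claim.** *From any stable layer with $j$ states, there is a path to a layer whose last state is idle, along which $F$ rises by at most $C_0/j$, where $C_0=8\cdot36^2+2$.*

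If $j\le36^2$ or $g=0$, shrink $(C,D)$ to zero and then shrink $(A,B)$ to zero. By convexity, $F$ rises by at most $\|g\|^2$.

If the realization is not minimal, the claim holds with no rise. Indeed, by the Kalman decomposition [25], a continuous rotation of the state space makes $A$ block triangular with a last block that is unreachable or unobservable. Scaling the rows and columns of that block to zero preserves $f$ and preserves stability.

In the remaining case, the layer is similar, by a fixed matrix, to the controller form of $f=N/q$. The entries of that form are continuous in $(N,q)$, so every path of pairs $(N,q)$ lifts to a path of layers. Move $N$ linearly until $f$ is the projection of $g$ onto $\mathcal K_q$, taken coordinatewise. This does not increase $F$. From now on we keep $f$ equal to this projection and move $q$. Up to the constant, the loss is $V(q)=\operatorname{dist}(g,\mathcal K_q)^2$.

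*Exit at the boundary.* Suppose we can bring $q$ arbitrarily close to some $q_\infty\in\partial\mathcal S_j$. Let $q'$ be obtained from $q$ by discarding the eigenvalues that tend to the circle. By (8) and dominated convergence, $V(q')\to V(q_\infty)$. Since $\mathcal K_{q'}\subset\mathcal K_q$, we can then move $f$ linearly to the projection of $g$ onto $\mathcal K_{q'}$, staying below $V(q_\infty)+1/j$. The realization is no longer minimal, and we are done. It remains to approach the boundary cheaply.

*Descent.* Let $V_0$ be the current value of $V$. Let $O$ be the component of the open set $\{q\in\mathcal S_j:V(q)<V_0+1/j\}$ that contains the current point. If $\overline O$ meets $\partial\mathcal S_j$, we exit there. Otherwise $V$ attains its minimum over $\overline O$ inside $O$. We move to this local minimum and call it $q$.

*Pushing an eigenvalue to the circle.* The density $\mu=|g||g-f|+|g|^2$ has mass at most 2. Apply Lemma A.1 with $d\sigma$ proportional to $\mu$, and write $\xi=P/q$. Since $j>36^2$, we have $\|\xi\|_\sigma<1$, so $\xi$ is not constant.

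Let $q_t$ be $q-tP$, normalized to equal one at the origin. There is a first $t^*\in(0,1]$ at which $q-tP$ has a zero in the closed disk. By Hurwitz's theorem all such zeros lie on the circle. Thus $q_t\in\mathcal S_j$ for $0\le t<t^*$, and $q_{t^*}\in\partial\mathcal S_j$.

On the circle, let

$$
\varphi_t=b_q\,\bar b_{q_t}=\frac{1-t\xi}{1-t\bar\xi}.
$$

For every complex $w$ we have $|\operatorname{Im}w|=|\operatorname{Im}(w(1-\bar w))|\le|w||1-w|$. Consequently,

$$
|\varphi_t-1|\le2|t\xi|,\qquad\big|\varphi_t-1-t(\bar\xi-\xi)\big|=|t\xi|\,|\varphi_t-1|\le2t^2|\xi|^2. \tag{10}
$$

These bounds hold however small the denominator $1-t\bar\xi$ becomes.

Using (8) and $\Pi_+(\bar z\bar b_qg)=\bar z\bar b_q(g-f)$, we get

$$
V(q_t)=V(q)+2\operatorname{Re}\int(\varphi_t-1)\langle g,g-f\rangle+\big\|\Pi_+\big((\varphi_t-1)\bar z\bar b_qg\big)\big\|^2 .
$$

By (10), there is a real number $c$ such that

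$$
|V(q_t)-V(q)-ct|\le4t^2\int|\xi|^2\mu\le\frac{8\cdot36^2\,t^2}{j}.
$$

This also holds for small negative $t$. Since $q$ is a local minimum, $c=0$. We therefore reach the boundary with a further rise of at most $8\cdot36^2/j$, and the claim follows.

Apply the claim $l$ times to $\theta^A$, each time to the states not yet freed. Their number always exceeds $m/2$, so the last $l$ states become idle at a total cost of at most $2C_0l/m$.

In these states, scale the matrices $(A,B)$ of $\theta^*$ up from zero, keeping their output weights at zero. Then move $(C,D)$ linearly to the readout of $\theta^*$. The loss is convex along this segment. Finally, shrink the old states to zero. We have reached $\theta^*$, placed in the last $l$ coordinates. The same construction from $\theta^B$ reaches the same point, which proves the theorem with $C_1=2C_0$. $\square$

### A.2 Proof of Propositions 2.2 and 2.3

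The first assertion of the next lemma is a known limit on approximating delays; see [6], and [2] for related bounds.

**Lemma A.2.** *Let $b$ be a Blaschke product of degree less than $m$. Then $\|\Pi_-(z^{-m}b)\|^2\ge1/m$. If the zeros of $b$ are real, then $\|\Pi_-(z^{-m}b)\|^2\ge c_0$, for an absolute constant $c_0>0$.*

*Proof.* The Fourier coefficients of $b$ satisfy $\sum|\hat b(k)|^2=1$ and $\sum k|\hat b(k)|^2=\deg b\le m-1$. Markov's inequality gives $\sum_{k<m}|\hat b(k)|^2\ge1/m$, which is the first assertion.

Suppose the second fails. Then there are functions $\varphi_n=z^{-m_n}b_n=e^{i\alpha_n(\omega)}$ of the stated kind with $\|\Pi_-\varphi_n\|\to0$. Summing over the zeros $a$ of $b_n$,

$$
\alpha_n'(\omega)=\sum_a\frac{1-a^2}{1+a^2-2a\cos\omega}-m_n .
$$

This is a convex function of $\cos\omega$ with mean at most $-1$. Let $D_n=-\min\alpha_n'\ge1$. View $u_n=1+\alpha_n'/D_n$ as a function of $\cos\omega\in[-1,1]$. It is convex and nonnegative, it vanishes at some point $t_n$, and its mean over $\omega$ is at most one.

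Such functions are uniformly bounded and uniformly Lipschitz on compact subsets of $(-1,1)$. Along a subsequence, $t_n\to t$ and $u_n\to u$ locally uniformly. The limit has mean at most one, and $u(t/2)\le u(0)/2$, so it is not identically one. Hence $u<1$ on some interval. It follows that there are an arc $J$ and constants $c,C>0$ such that, for large $n$,

$$
-D_n\le\alpha_n'\le-cD_n,\qquad|\alpha_n''|\le CD_n\qquad\text{on }J .
$$

Suppose first that $D_n\to\infty$ along a subsequence. Take a smooth nonzero $\chi\ge0$ supported in $J$. Integration by parts gives $|\widehat{\chi\varphi_n}(k)|=O(1/(D_n+k))$ for $k\ge0$, so $\|\Pi_+(\chi\varphi_n)\|\to0$. Then

$$
\int\chi=\langle\varphi_n,\chi\varphi_n\rangle\le\|\chi\|\,\|\Pi_-\varphi_n\|+\|\Pi_+(\chi\varphi_n)\|\to0,
$$

which is impossible.

Suppose instead that $D_n$ is bounded. A subsequence of $\varphi_n$ converges weak-$*$ in $L^\infty$, and in $C^1(J)$, to a function $\varphi$. It is analytic in the disk and bounded by one, and on $J$ it equals $e^{i\alpha}$ with $\alpha'\le-c$. By Schwarz reflection, $\varphi$ extends analytically across $J$. The Cauchy–Riemann equations identify $\alpha'$ with the outward normal derivative of $\log|\varphi|$, which is nonnegative. This is again impossible. $\square$

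Put $d^2=1/m$ for unrestricted paths, and $d^2=c_0$ for paths with real spectrum. By (8),

$$
\operatorname{dist}(z^m,\mathcal K_q)=\|\Pi_-(z^{-m}b_q)\| .
$$

Fix a small $\eta>0$. By Lemma A.2 and the compactness of $\overline{\mathcal S}_m$, there is $\varrho\in(0,1)$ such that every admissible layer of spectral radius $\varrho$ satisfies

$$
\operatorname{dist}(z^m,\mathcal K_q)\ge d-\eta. \tag{11}
$$

For $0<a<1$ let $k_a(z)=\sqrt{1-a^2}/(1-az)$, a unit vector of $H^2$.

**Proposition 2.2.** Take two outputs, with target transfer function $(z^m,2k_a)/\sqrt5$. Let $\theta^A$ be the delay line realizing $(z^m,0)/\sqrt5$. Let $\theta^B$ be the one-state layer realizing $(0,2k_a)/\sqrt5$.

By (8), $\operatorname{dist}(k_a,\mathcal K_q)=|a\,b_q(a)|$. As $a\to1$ this tends to one, uniformly over layers of spectral radius $\varrho$. Choose $a>\varrho$ so that it is at least $1-\eta$.

The spectral radius is $0$ at $\theta^A$ and $a$ at $\theta^B$, so every path passes through a layer where it equals $\varrho$. There, $5F\ge(d-\eta)^2+4(1-\eta)^2$. Both assertions follow for small $\eta$.

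**Proposition 2.3.** Take two independent stationary inputs, each of variance $1/2$. The first, $x_1$, is white, and the second, $x_2$, is white noise filtered by $k_a$. Let $y_1$ be $x_1$ filtered by $z^m$, and let $y_2$ be $x_2$ filtered by $b_a$. Set

$$
\mathcal L(\hat y)=\|\hat y_1-y_1\|+2\|\hat y_2-y_2\|,\qquad\Lambda=\sqrt5 .
$$

The filters $z^m$ and $b_a$ have orthogonal realizations with $m$ states and one state respectively. Let $\theta^A$ and $\theta^B$ be these realizations, with the other input and output disconnected, multiplied by a number slightly below one. Then $\sqrt2F(\theta^A)$ and $\sqrt2F(\theta^B)$ are as close as we like to $2$ and $1$.

The transfer functions of layers with $\|M\|\le1$ and spectral radius $\varrho$ are uniformly Lipschitz on the closed disk, by compactness. Hence $\|(f_{22}-f_{22}(a))k_a\|\to0$ uniformly as $a\to1$. Since $k_a\perp b_ak_a$, we can choose $a>\varrho$ so that $\|(f_{22}-b_a)k_a\|\ge1-\eta$ for all these layers.

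Every path from $\theta^A$ to $\theta^B$ contains such a layer. By (11), it has $\sqrt2F\ge d+2-3\eta$. The barrier is therefore at least $\Lambda d/\sqrt{10}-O(\eta)$, which exceeds $\Lambda d/4$ for small $\eta$. $\square$

### A.3 Proof of Proposition 2.4

We use Fourier analysis of matrix-valued functions on a finite group, as in [11]. Let $\mathsf G$ be the group of $m\times m$ signed permutation matrices. Call an irreducible unitary representation $\pi$ *odd* if $\pi(-I)=-I$, and *even* otherwise.

An odd representation has dimension $d_\pi\ge m$. Indeed, its restriction to the diagonal subgroup contains a character $g\mapsto\prod_{i\in S}g_{ii}$ with $|S|$ odd. It then contains all $\binom m{|S|}$ permutations of that character, and $0<|S|<m$ because $m$ is even.

First take as tokens the pairs $(g,\varepsilon)\in\mathsf G\times\{\pm1\}$. Draw $T$ tokens uniformly, conditioned on $g_T\cdots g_1=\pm I$. Let $y_1$ be this sign, and let $y_2=\prod_t\varepsilon_t$. With $h_0=e_1$, define two networks.

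- The network $\theta^A$ has $A(g,\varepsilon)=g$ and outputs $(y_1,0)$. Its loss is $2$.
- The network $\theta^B$ has $A(g,\varepsilon)=\varepsilon e_1e_1^\top$ and outputs $(0,y_2)$. Its loss is $1$.

For any network, average over a uniform token and set

$$
\alpha_1=\max_{\pi\text{ odd}}\|\mathbb E\,A(g,\varepsilon)\otimes\pi(g)\|,\qquad\alpha_2=\max_{\pi\text{ even}}\|\mathbb E\,\varepsilon A(g,\varepsilon)\otimes\pi(g)\| .
$$

Both are at most one. With respect to independent uniform tokens, the data distribution has density $\sum_{\pi\text{ even}}d_\pi\operatorname{tr}\pi(g_T\cdots g_1)$. Multiplying this density by $y_1$ gives the same sum over odd $\pi$. Since $\sum_\pi d_\pi^2=|\mathsf G|$, we obtain

$$
|\mathbb E\,\hat y_iy_i|\le|\mathsf G|\,\alpha_i^{\,T},\qquad i=1,2. \tag{12}
$$

Suppose that $\alpha_1=1$. An average of vectors in the unit ball has norm one only if they all coincide. So there are an odd $\pi$ and nonzero $m\times d_\pi$ matrices $X,Y$ with $A(g,\varepsilon)X=Y\overline{\pi(g)}$ for all tokens. Then $\ker X\subset\bigcap_g\ker Y\overline{\pi(g)}$. This intersection is a proper invariant subspace, and hence is zero. Since $d_\pi\ge m$, the matrix $X$ is square and invertible. Thus $A(g,\varepsilon)$ does not depend on $\varepsilon$, and $\alpha_2=0$.

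The continuous function $\min(\alpha_1,\alpha_2)$ is therefore below one on the compact parameter space. By (12), for large $T$ the two closed sets $\{|\mathbb E\,\hat y_iy_i|\le1/12\}$, $i=1,2$, cover that space. A path from $\theta^A$ to $\theta^B$ meets both sets, so it meets their intersection. There, $F\ge3(1-2/12)=5/2$.

Finally, $\mathsf G\times\{\pm1\}$ has four generators. Use them and the identity as letters, and encode all tokens by words of a common length. A path of networks on letters induces a path of networks on tokens with the same losses. Both $\theta^A$ and $\theta^B$ arise from networks on letters, which finishes the proof. $\square$

### A.4 Proof of Proposition 2.5

Replacing a delay by a constant is the idea of singular perturbation approximation [17]. We apply it gradually, to two auxiliary states.

Identify $\mathbb C$ with $\mathbb R^2$. The real-linear map $h\mapsto v^*h$ has rank at most two and Frobenius norm one, so its operator norm $c$ satisfies $c^2\ge1/2$. Put $Lh=v^*h/c$, so that $\|L\|=1$. For $0\le\tau\le1$, define

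$$
J_\tau=\begin{pmatrix}(I-\tau^2L^\top L)^{1/2}\\ \tau L\end{pmatrix},\qquad\widehat M_\tau=(J_\tau\oplus I)\,M\,(J_\tau^\top\oplus I).
$$

The map $J_\tau:\mathbb R^m\to\mathbb R^m\oplus\mathbb C$ is an isometry, so $\|\widehat M_\tau\|\le\|M\|$. Write $y=G_Mx$ and $(a,g)=J_\tau h$. Then $g=\tau\psi/c$, and

$$
\widehat M_\tau(a,g,x)=(a^+,g^+,y). \tag{13}
$$

*The path.* Fix $\zeta\in\mathbb C$ with $|\zeta|<1$. Given vectors $(\mathsf a,\mathsf x)$, consider the equation

$$
\widehat M_\tau(\mathsf a,\zeta\mathsf g,\mathsf x)=(\mathsf a',\mathsf g,\mathsf y).
$$

It has a unique solution $(\mathsf a',\mathsf g,\mathsf y)$, because the block of $\widehat M_\tau$ from $\mathbb C$ to $\mathbb C$ has norm below one. Define $M_\tau(\mathsf a,\mathsf x)=(\mathsf a',\mathsf y)$. This is a real layer with $m$ states. It is continuous in $\tau$, and $M_0=M$. The inequality

$$
|\mathsf a'|^2+|\mathsf g|^2+|\mathsf y|^2\le\|M\|^2\big(|\mathsf a|^2+|\mathsf g|^2+|\mathsf x|^2\big)
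$$

shows that $\|M_\tau\|\le\|M\|$.

Let $w$ be a unit vector with $L^\top Lw=w$. Then $(I-L^\top L)^{1/2}$ annihilates $w$, and its range is orthogonal to $w$. So $M_1$ neither reads nor writes the direction $w$. At the end of the path, we rotate the state space continuously until $w$ spans the last coordinate. This changes neither the norm nor the output.

*The error.* Let $(\tilde a,\tilde g,\tilde y)$ be the signals that $M_\tau$ produces on the input $x$. They satisfy $\widehat M_\tau(\tilde a,\zeta\tilde g,x)=(\tilde a^+,\tilde g,\tilde y)$. Put $d=\tilde g-g^+$ and $e=g-\zeta g^+$. Subtracting (13) gives

$$
\widehat M_\tau(\tilde a-a,\ \zeta d-e,\ 0)=\big((\tilde a-a)^+,\ d,\ \tilde y-y\big).
$$

Take squared norms. The terms in $\tilde a-a$ cancel, because the shift is isometric. Hence

$$
\|\tilde y-y\|^2\le\big(|\zeta|\|d\|+\|e\|\big)^2-\|d\|^2\le\frac{\|e\|^2}{1-|\zeta|^2}\le2\,\frac{\|\psi-\zeta\psi^+\|^2}{1-|\zeta|^2}. \tag{14}
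$$

*The choice of $\zeta$.* If $\psi=0$ we are done. Otherwise let $\beta=\|\psi^+-e^{i\omega}\psi\|/\|\psi\|\in[0,2]$, and take $\zeta=\frac{1-s}{1+s}e^{-i\omega}$ with $0<s\le1$. Expanding the square gives

$$
\frac{\|\psi-\zeta\psi^+\|^2}{1-|\zeta|^2}=\|\psi\|^2\Big(s+\beta^2\,\frac{1-s^2}{4s}\Big).
$$

If $\beta>0$, the choice $s=\beta/2$ bounds this by $\beta\|\psi\|^2=\delta(v,\omega)$. If $\beta=0$, a small $s$ bounds it by $\delta$. In both cases (14) completes the proof. $\square$

### A.5 Proof of Proposition 2.6

Let $\mathcal H$ be the Hilbert space of complex scalar signals. For a vector signal $w$, define its Gram operator on $\mathcal H$ by $\operatorname{Gr}(w)\phi=\sum_i\langle\phi,w_i\rangle w_i$. It is positive and has trace $\|w\|^2$. It does not change when an isometric matrix is applied to $w$.

If the coordinates of $h$ are linearly dependent, some $v$ gives $\psi=0$. We may therefore assume that $W=\operatorname{Gr}(h)$ has rank $m$.

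*Step 1: $W$ almost commutes with the shift.* Let $w=(I-M^\top M)^{1/2}(h,x)$. The signal $(h^+,G_Mx,w)$ is the image of $(h,x)$ under an isometric matrix. Thus

$$
UWU^*+Y=W+X,\qquad X=\operatorname{Gr}(x),\quad Y=\operatorname{Gr}(G_Mx,w).
$$

Taking traces gives $\operatorname{tr}Y=\operatorname{tr}X\le1$. Since $\operatorname{tr}XY\ge0$, the Hilbert–Schmidt norm of the commutator satisfies

$$
\|[U,W]\|_{\rm HS}^2=\|X-Y\|_{\rm HS}^2\le2. \tag{15}
$$

This holds however large the eigenvalues of $W$ are.

*Step 2: selecting a scale of variance.* We average spectral cut-offs over their scale, in the spirit of Connes' argument for almost invariant projections [5]. Let $\chi(t)=t^2\max(1-t,0)$, and put $Q_s=\chi(W/s)$ for $s>0$. We have

$$
\int_0^1\chi(t)^2\,\frac{dt}t=\frac1{60},\qquad\int_0^1\chi'(t)^2\,\frac{dt}t=\frac14 .
$$

The first identity gives

$$
\int_0^\infty\|Q_s\|_{\rm HS}^2\,\frac{ds}s=\frac m{60}. \tag{16}
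$$

For $a,b\ge0$ we have $s\chi(a/s)-s\chi(b/s)=\int_b^a\chi'(c/s)\,dc$. By Minkowski's inequality and the second identity, this function of $s$ has norm at most $|a-b|/2$ in $L^2(ds/s)$.

Let $P_a$ be the eigenprojections of $W$, including the one for $a=0$. For every function $f$,

$$
\|[U,f(W)]\|_{\rm HS}^2=\sum_{a\ne b}|f(a)-f(b)|^2\,\|P_aUP_b\|_{\rm HS}^2 .
$$

Combining these two facts with (15) yields

$$
\int_0^\infty s^2\|[U,Q_s]\|_{\rm HS}^2\,\frac{ds}s\le\frac14\|[U,W]\|_{\rm HS}^2\le\frac12. \tag{17}
$$

By (16) and (17), there is $s>0$ for which $Q=Q_s$ is nonzero and

$$
s\,\|[U,Q]\|_{\rm HS}\le\sqrt{30/m}\;\|Q\|_{\rm HS}. \tag{18}
$$

*Step 3: selecting a frequency.* Fix $\eta>0$. By the spectral theorem, there is a unitary $U'$ with finite spectrum and $\|U-U'\|\le\eta$. Take an orthonormal basis $(\phi_j)$ with $U'\phi_j=e^{i\omega_j}\phi_j$. Then $\sum_j\|Q\phi_j\|^2=\|Q\|_{\rm HS}^2$, and

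$$
\sum_j\|(U-e^{i\omega_j})Q\phi_j\|^2=\|UQ-QU'\|_{\rm HS}^2\le\big(\|[U,Q]\|_{\rm HS}+\eta\|Q\|_{\rm HS}\big)^2 .
$$

By (18), there is an index $j$ for which $\psi=Q\phi_j$ is nonzero and

$$
s\,\|\psi^+-e^{i\omega_j}\psi\|\le\big(\sqrt{30/m}+s\eta\big)\|\psi\|. \tag{19}
$$

The signal $\psi$ lies in the spectral subspace of $W$ for the interval $(0,s)$. Write $W=HH^*$, where $Hc=\sum_ic_ih_i$. By the singular value decomposition of $H$, we have $\psi=Hc$ with $\|\psi\|^2\le s|c|^2$. Rescale $\psi$ so that $|c|=1$, and put $v=\bar c$. Then (19) gives

$$
\delta(v,\omega_j)\le\sqrt{30/m}+s\eta ,
$$

which is below $6/\sqrt m$ for small $\eta$. $\square$

### A.6 Proof of Theorem 2.7

By linearity we may assume that $\|x\|=1$. Apply Proposition 2.5 with $\delta=6/\sqrt m$ to the pair $(v,\omega)$ given by Proposition 2.6. $\square$

### A.7 Proof of Theorem 2.8

We follow the scheme of [9]: free some coordinates, install $\theta^*$ in them, and interpolate.

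We first record how errors propagate. Let $w$ be the signal entering a layer $G$. Suppose that $G$ is replaced by a contractive layer $G'$ with $\|(G'-G)w\|\le\eta\|w\|$.

In the stack, $\|w\|\le1$ and all later maps are 1-Lipschitz, so $\Phi$ moves by at most $\eta$.

In the feedback network, $w=(u,x)$ satisfies $\|w\|\le r\|w\|+1$. The change $\Delta$ in $(v,\Phi)$ satisfies $\|\Delta\|\le\eta\|w\|+r\|\Delta\|$. So $\Phi$ moves by at most $\eta(1-r)^{-2}$.

In both cases, making one such replacement in each layer in turn raises $F$ by at most $R\Lambda\eta$.

*1. Freeing states.* Apply Theorem 2.7 to each layer $l$ times. Each application uses the current input of the layer and the states not yet freed, of which there are more than $2m/3$. Since $\sqrt{12}\,(2m/3)^{-1/4}\le4m^{-1/4}$, the loss rises by at most $4R\Lambda lm^{-1/4}$ along the way. Every layer now has $l$ idle states.

*2. Freeing half-rectified units.* In each group of $p$ units, choose the $k$ whose signals have the smallest norms. Together they carry at most a fraction $k/p$ of the squared norm. Scale their outgoing weights to zero. This preserves contractivity, and at each instant it is a replacement with $\eta=\sqrt{k/p}$. Then scale their incoming weights to zero, which has no further effect on $\Phi$.

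We have reached a network $\theta^0$, and along the path $F$ has not exceeded the first term in (7).

*3. Interpolating.* Let $\theta^1$ be a copy of $\theta^*$ placed in the idle coordinates of $\theta^0$. For $s,\alpha_0,\alpha_1\in[0,1]$, define $\theta(s,\alpha_0,\alpha_1)$ by running the two networks side by side as follows.

- The matrices of $\theta^i$ are multiplied by $\alpha_i$.
- The two networks receive the inputs $\sqrt{1-s}\,x$ and $\sqrt s\,x$.
- Their outputs are added with weights $\sqrt{1-s}$ and $\sqrt s$.

Each resulting layer is a direct sum of contractive matrices, possibly composed with an isometry on the input side and a co-isometry on the output side. It is therefore contractive. By positive homogeneity, used here as in [13],

$$
\Phi(x;\theta(s,1,1))=(1-s)\,\Phi(x;\theta^0)+s\,\Phi(x;\theta^1).
$$

Follow the path

$$
\theta^0=\theta(0,1,0)\ \to\ \theta(0,1,1)\ \to\ \theta(1,1,1)\ \to\ \theta(1,0,1)=\theta^1 .
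$$

The output is constant on the first and last pieces, and $F$ is convex in $s$ on the middle piece. Hence $F\le\max\{F(\theta^0),F(\theta^*)\}$ throughout.

*4. Matching the copies.* The same steps lead from $\theta^B$ to a copy of $\theta^*$, possibly in other coordinates. Since $3l\le m$ and $3k\le p$, there is a third placement of $\theta^*$ disjoint from both. Step 3 joins each copy to it at constant loss. $\square$

### A.8 Proof of Corollary 2.9

A nonempty level set has $\lambda\ge e_\infty$. Given $\eta>0$, choose $\theta^*$ of size $(l,k)$ with

$$
F(\theta^*)\le e(l,k)+\eta\le\lambda+\big(e(l,k)-e_\infty\big)+\eta .
$$

Theorem 2.8 gives the stated bound as $\eta\to0$. The number $e_\infty$ is finite, because $\mathcal L$ is Lipschitz on the unit ball. To see that the gap tends to zero, first fix $(l,k)$ with $e(l,k)-e_\infty$ as small as desired, and then let $m,p\to\infty$. $\square$
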